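# The price of solving the inner problem: Newton-type methods after elimination of variables

Claude

*Autonomous unpublished manuscript*

This paper determines, up to logarithmic factors, the complexity of deterministic second-order methods for convex problems in which one group of variables is minimized out at every step. For functions with a Lipschitz Hessian we construct a method with error $O(N^{-3})$ after $N$ inner solves, and we prove that the exponent 3 cannot be improved. Without elimination the optimal exponent is $7/2$. Solving the inner problem therefore slows second-order methods down, even when it is done exactly and for free.

**Keywords:** min-min problem, balancing method, variable projection, Newton's method, inexact oracle, lower complexity bound.

## 1. Introduction

Equilibria of multistage transport models can be found [1] from a convex problem with two groups of variables,

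$$f(y)=\min_{x\in\bar Q}\Phi(x,y)\to\min_{y\in Q}, \tag{1}$$

in which $x=(\lambda,\mu)$ and

$$\Phi(x,y)=\ln\sum_{i,j}\exp\big(-c_{ij}(y)+\lambda_i+\mu_j\big)-\sum_i\lambda_iL_i-\sum_j\mu_jW_j-g(y). \tag{2}$$

In [1] the inner problem is solved by the balancing (Sinkhorn) method, and a gradient method is applied to $f$. The justification is Proposition 3 of [1]: passing from $\Phi$ to $f$ does not increase the Lipschitz constant of the gradient. That paper closes with the general advice to eliminate any variables that can be eliminated cheaply. The same advice underlies variable projection [2].

We ask whether this advice remains correct when the outer method uses second derivatives. The argument of [1] does not extend, since $f$ need not be twice differentiable even for smooth $\Phi$ [3]. However, the outer method may use the derivatives of $\Phi$ itself at the inner minimizer, so the loss of smoothness does not settle the question.

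Throughout, $\Phi$ is an arbitrary convex function on a Euclidean space, with an $M$-Lipschitz Hessian. The sets $\bar Q$ and $Q$ are convex and compact, and $Z=\bar Q\times Q$ has diameter at most $D$. The optimal value is $f^*$, and $L$ is the Lipschitz constant of $\nabla\Phi$ on $Z$. For deterministic methods in high dimension, the answer up to logarithmic factors is as follows.

| What the method is shown | Optimal error after $N$ evaluations |
|---|---|
| $f,\nabla f,\nabla^2f$ | $LD^2/N^2$, however small $M$ is (Proposition 1) |
| $\Phi,\nabla\Phi,\nabla^2\Phi$ at inner minimizers | $\min\{LD^2/N^2,\ MD^3/N^3\}$ (Theorems 1 and 2) |
| $\Phi,\nabla\Phi,\nabla^2\Phi$ at arbitrary points | $\min\{LD^2/N^2,\ MD^3/N^{7/2}\}$ (known [4–7]) |

The last row is known for unconstrained problems with a solution within distance $D$ of the starting point. The hard functions of Theorem 2 have their unconstrained minimum in $Z$, so the last two rows are separated on the same functions.

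The second row is the main result. The bound $LD^2/N^2$ is attained by the fast gradient method with an inexact oracle [1, 8]. A cubic Newton step [9] followed by a new inner solve gives $MD^3/N^2$. The accelerated Newton schemes [4–6, 10] do not apply, because they choose both blocks of the point where derivatives are evaluated. The works on min-min problems [11–13] use first-order information in the outer problem; in [12], tensor methods serve for the inner one. To our knowledge, the best previous upper and lower bounds for the second row had exponents 2 and $7/2$, the latter from [7].

The paper is organized as follows. In Section 2 we show that Newton's method should not be applied to $f$ itself, and we construct a method with rate $N^{-3}$. Section 3 proves the matching lower bound. Section 4 returns to the transport model and lists what remains open.

We write $A[h]=\langle Ah,h\rangle$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. The output of a method is regarded as one more query.

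## 2. Newton's method for the outer problem

The obvious approach is to give the outer method the Hessian of $f$ whenever it exists. This gains nothing, even if $\Phi$ is almost quadratic. The example below adapts the cubic chain of [7].

**Proposition 1.** *Fix $L,M,D>0$ and $N\ge1$. For every deterministic method that is shown only $f,\nabla f,\nabla^2f$ at its queries $y^1,\dots,y^N\in Q$, there is a problem (1) with constants at most $L,M,D$ and with $f\in C^2$, such that $f(y^t)-f^*\ge cLD^2/N^2$ for all $t\le N$.*

**Proof.** Let $v_1,\dots,v_N\in\mathbb R^{2N}$ be orthonormal. Put $s_1=1-\langle v_1,y\rangle$ and $s_i=\langle v_{i-1}-v_i,y\rangle$ for $2\le i\le N$, and define

$$\Phi(x,y)=\sum_{i=1}^N\Big(\frac12(s_i-\gamma x_i)^2+\frac\nu6|x_i|^3\Big).$$

Let $\bar Q$ and $Q$ be the balls of radius $\sqrt N$ about the origin. The Hessian is $\nu$-Lipschitz, and for small $\nu,\gamma$ its norm on $Z$ is at most 5.

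The minimizer $x(s)$ of one summand satisfies $s=\gamma x+\nu x|x|/(2\gamma)$. For fixed $\nu$, it tends to zero with $\gamma$, uniformly on bounded sets of $s$. So for small $\gamma$ the constraint $x\in\bar Q$ is inactive, and $f=\sum_i\phi(s_i)$, where $\phi$ is convex and $\phi'(s)=s-\gamma x(s)$. Hence $\phi\in C^2$, $\phi(0)=\phi'(0)=\phi''(0)=0$, and $\phi(1/N)\ge1/(4N^2)$ for small $\gamma$.

Choose $v_t$ after the query $y^t$, orthogonal to $y^1,\dots,y^t$ and to the earlier $v_i$. Then $s_i(y^t)=0$ for $i>t$, so the answer at $y^t$ depends only on $v_1,\dots,v_t$. Since $\sum_is_i(y^t)=1$, convexity gives $f(y^t)\ge1/(4N)$. On the other hand, $f(\sum_iv_i)=0$. It remains to rescale the function and its argument; $\nu$ can be taken as small as the prescribed $M$ requires. ●

So the outer method has to see more than $f$. We measure the accuracy of the inner solution by the criterion of [1, Proposition 1].

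**Definition 1.** *On a query $y\in Q$, a $\delta$-elimination oracle returns a point $z=(x,y)\in Z$ such that*

$$\max_{x'\in\bar Q}\langle\Phi_x(x,y),x-x'\rangle\le\delta,$$

*together with $\Phi(z)$, $\nabla\Phi(z)$ and $\nabla^2\Phi(z)$.*

For $z\in Z$ put $H=\nabla^2\Phi(z)$ and $G=H^2(H+2MD\,I)^{-1}$, and define

$$\ell_z(w)=\Phi(z)+\langle\nabla\Phi(z),w-z\rangle,\qquad m_z(w)=\ell_z(w)+\tfrac12G[w-z].$$

If $z$ is the answer to the $y$-component of a point $\tilde z\in Z$, then

$$\ell_z(\tilde z)\ge\Phi(z)-\delta. \tag{3}$$

The points $z$ and $\tilde z$ may be far apart, so we learn almost nothing about the Hessian at $\tilde z$. We compensate by extracting a global lower bound from $H$.[^1]

**Proposition 2.** *For all $z,w\in Z$ and $\tau\in[0,1]$,*

$$\tau H\preceq2\tau^2MD\,I+G, \tag{4}$$

$$\Phi(w)-\tfrac76MD^3\le m_z(w)\le\Phi(w). \tag{5}$$

**Proof.** Put $K=2MD$. For $s\ge0$,

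$$\frac{s^2}{s+K}=\max_r\{2rs-r^2(s+K)\}\ge\tau s-\tau^2K.$$

This proves (4). Taylor's formula and (4) with $\tau=1$ give the left inequality in (5).

For the right inequality put $d=w-z$ and $h=H(H+KI)^{-1}d$, so that $\|h\|\le D$ and $\|d-h\|\le D$. Convexity and Taylor's formula give

$$\begin{aligned}\Phi(w)&\ge\Phi(z+h)+\langle\nabla\Phi(z+h),d-h\rangle\\&\ge\ell_z(w)+\langle Hh,d\rangle-\tfrac12H[h]-\tfrac M6\|h\|^3-\tfrac M2\|h\|^2\|d-h\|\\&\ge\ell_z(w)+\langle Hh,d\rangle-\tfrac12(H+KI)[h]=m_z(w).\qquad●\end{aligned}$$

Our method puts the models $m_z$ into Nesterov's estimate sequence [10, 15]. It also uses the last gradient as a prediction of the next one, as optimistic online methods do [16]. Write $\ell_k,m_k,H_k,G_k$ for the objects at $z_k$, and set

$$a_k=(k+4)(k+5),\qquad A_k=\tfrac13(k+4)(k+5)(k+6),\qquad\beta=48MD,$$

so that $A_{k+1}=A_k+a_{k+1}$.

*Initialization.* Let $z_0$ be the answer to an arbitrary query. Let $\tilde z_1$ minimize $m_0$ on $Z$, and let $z_1$ be the answer to its $y$-component. Put $\Psi_1(w)=\frac\beta2\|w-z_0\|^2+A_1m_1(w)$.

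*Step $k\ge1$.* Compute

$$\hat z_{k+1}=\arg\min_{w\in Z}\{\Psi_k(w)+a_{k+1}\ell_k(w)\},\qquad\tilde z_{k+1}=\frac{A_kz_k+a_{k+1}\hat z_{k+1}}{A_{k+1}}.$$

Let $z_{k+1}=(x_{k+1},y_{k+1})$ be the answer to the $y$-component of $\tilde z_{k+1}$, and put $\Psi_{k+1}=\Psi_k+a_{k+1}m_{k+1}$.

Each step uses one oracle call and one minimization of a convex quadratic function over $Z$. The constant $L$ is not used.

**Theorem 1.** *With a $\delta$-elimination oracle, for every $N\ge1$,*

$$f(y_N)-f^*\le\frac{564\,MD^3}{(N+4)^3}+N\delta .$$

**Proof.** We show by induction that

$$\min_Z\Psi_k\ge A_k\Phi(z_k)-E_k,\qquad E_k=164MD^3+\delta\sum_{i\le k}A_i. \tag{6}$$

By (3) and (5), $\Phi(z_1)\le f^*+\frac76MD^3+\delta$ and $\min_Zm_1\ge f^*-\frac76MD^3$. Since $A_1=70$, inequality (6) holds for $k=1$.

Suppose (6) holds for $k$. Write $a=a_{k+1}$, $j=k+4\ge5$ and $\tau=a^2/(a_kA_k)=3(j+2)/j^2\le1$. Then

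$$a_k\tau^2=\frac{9(j+1)(j+2)^2}{j^3}\le21.2,\qquad\frac{a^3}{3A_k^2}=\frac{3(j+1)(j+2)}{j^2}\le5.1 .$$

Therefore (4) gives

$$\frac{a^2}{A_k}H_k+\frac{a^3MD}{3A_k^2}I\preceq\Sigma:=\beta I+a_kG_k. \tag{7}$$

Take $w\in Z$, and put $d=\hat z_{k+1}-w$ and $h=ad/A_k$. The quadratic function $\Psi_k+a\ell_k$ has Hessian at least $\Sigma$, and $\hat z_{k+1}$ minimizes it on $Z$. Using this, then (6), then (7) with $\|d\|\le D$, we obtain

$$\begin{aligned}\Psi_k(w)+E_k&\ge A_k\Phi(z_k)+a\langle\nabla\Phi(z_k),d\rangle+\tfrac12\Sigma[d]\\&\ge A_k\Big(\Phi(z_k)+\langle\nabla\Phi(z_k),h\rangle+\tfrac12H_k[h]+\tfrac M6\|h\|^3\Big)\\&\ge A_k\Phi(z_k+h)\ge A_k\ell_{k+1}(z_k+h).\end{aligned}$$

Add the inequality $a\,m_{k+1}(w)\ge a\,\ell_{k+1}(w)$. Since $A_k(z_k+h)+aw=A_{k+1}\tilde z_{k+1}$, inequality (3) yields

$$\Psi_{k+1}(w)+E_k\ge A_{k+1}\ell_{k+1}(\tilde z_{k+1})\ge A_{k+1}\big(\Phi(z_{k+1})-\delta\big).$$

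This is (6) for $k+1$.

Finally, (5) gives $\min_Z\Psi_N\le24MD^3+A_Nf^*$. Hence $f(y_N)-f^*\le\Phi(z_N)-f^*\le188MD^3/A_N+N\delta$. ●

## 3. Lower bound

We use a resisting oracle [17]. In the usual construction for second-order methods [7], the undiscovered links of a chain are hidden by cubic dependence on the argument. This leads to the exponent $7/2$. Here the links are quadratic, as in the worst function for gradient methods [15], and the inner variables switch them on and off. At every inner minimizer that the method sees, the undiscovered links are switched off.

**The family of functions.** Put $n=2N$ and $\Lambda=n+1$. The variable $y$ lies in a fixed orthogonal sum $Y=Y_1\oplus\dots\oplus Y_n$, with $\dim Y_i=N+1$. The hidden data are:

- unit vectors $v_i\in Y_i$ and numbers $\alpha_i\in[1,2]$, for $i\le n$;
- symmetric operators $0\preceq K_s\preceq(\Lambda-\frac12)P$, for $s\le N$, where $P$ is the orthogonal projector onto the complement of $V=\operatorname{span}(v_1,\dots,v_n)$.

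For $p\in Y$ and $u=(\xi,\eta)\in\mathbb R^n\times\mathbb R^N$ write

$$p_i=\langle v_i,p\rangle,\qquad\Gamma_i=p_i+\sum_{j<i}\alpha_jp_j,\qquad\Delta_i=1-\Gamma_i,$$

$$\sigma_0=0,\qquad\sigma_i=\xi_1+\dots+\xi_i,\qquad T_i=i-\sigma_{i-1}.$$

Define

$$\Theta(u,p)=\frac12\sum_i\xi_i\Delta_i^2+\frac12\sum_iT_ip_i^2+\frac12\Big(\Lambda P-\sum_s\eta_s^2K_s\Big)[p].$$

This function is concave in $u$. We write it as $\frac12S(u)[p]-\langle b(\xi),p\rangle+\frac12\sigma_n$, where $\langle b(\xi),p\rangle=\sum_i\xi_i\Gamma_i$. The variables $\xi_i$ are the switches. The variables $\eta_s$ will make $v_i$ indistinguishable from the other unexplored directions in $Y_i$.

Let $\omega=c_0/\ln n\le1/8$, where the absolute constant $c_0$ is chosen in Proposition 3. Let $\mathcal R$ consist of the following at most $2n^2$ convex functions of $u$:

$$\frac{\sigma_i-\sigma_j}\omega\quad(0\le i<j\le n),\qquad\frac{\sigma_i-i}\omega\quad(1\le i\le n),\qquad\frac{\Lambda(\|\eta\|_2^2-1)}\omega .$$

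Let $U$ be the open convex set where all of them are less than 1. On the space of $u$ we use the Euclidean norm[^2]

$$\|u\|^2=n\sum_J\Big(\sum_{i\in J}\xi_i\Big)^2+n^3\|\eta\|_2^2,$$

where $J$ runs over the dyadic intervals $\{k2^l+1,\dots,(k+1)2^l\}$, $k,l\ge0$, contained in $\{1,\dots,n\}$. Every initial segment is a disjoint union of at most $1+\log_2n$ of them, so

$$\max_i|\sigma_i|\le C\sqrt{\ln n/n}\;\|u\|. \tag{8}$$

For a direction $h$ write $S(u+\tau h)=S+\tau S_1-\tau^2S_2$. Primes denote derivatives in $\tau$ at zero.

**Proposition 3.** *For a suitable $c_0$ and every $u\in U$, we have $\|u\|\le Cn^{3/2}\ln^{1/2}n$ and $S\succeq\frac14I$. Moreover, with $\theta=Cn^{-1/2}\ln^{3/2}n\,\|h\|$,*

$$\pm S_1\preceq\theta S,\qquad0\preceq S_2\preceq\theta^2S,\qquad|\rho'|\le\theta,\quad0\le\rho''\le\theta^2\quad(\rho\in\mathcal R).$$

**Proof.** The subspaces $V$ and $V^\perp$ are invariant under $S$. On $V^\perp$,

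$$S\succeq\big(\Lambda-(1+\omega/\Lambda)(\Lambda-\tfrac12)\big)I\succeq\tfrac14I,\qquad\|S_1\|\le3\Lambda\|h_\eta\|_2,\qquad0\preceq S_2\preceq\Lambda\|h_\eta\|_2^2I .$$

These give the required bounds on $V^\perp$. The bounds for $\rho$ follow from (8) and the definition of the norm.

On $V$ we have $S_2=0$, and the quadratic form is $S_\xi=\sum_i\xi_i\Gamma_i^2+\sum_iT_ip_i^2$. Suppose first that $\xi\ge0$ and $\sigma_i\le i$ for all $i$. Then $1\le T_i\le n+1$ for $i\le n+1$. With $\Gamma_0=p_0=0$, put

$$W=\sum_iT_ip_i^2\le S_\xi,\qquad X=\sum_i\frac{\Gamma_i^2}{T_i},\qquad\mathcal V=\sum_i|\Gamma_i^2-\Gamma_{i-1}^2|.$$

The number $\sum_{j<i}\alpha_jp_j$ differs from $\Gamma_{i-1}$ by at most $|p_{i-1}|$, and from $\Gamma_i$ by $|p_i|$. Hence

$$\mathcal V\le\sum_i\big(4|p_i\Gamma_i|+2p_i^2\big)\le4\sqrt{XW}+2W. \tag{9}$$

Summation by parts gives, for any numbers $q_0,\dots,q_n$,

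$$\Big|\sum_i(q_i-q_{i-1})\Gamma_i^2\Big|\le2\mathcal V\max_i|q_i|. \tag{10}$$

Since $T_{i+1}=T_i+1-\xi_i\ge1$, we have

$$\ln T_{i+1}-\ln T_i\ge\ln(1+1/T_i)-\xi_i\ge\frac1{2T_i}-\xi_i .$$

Applying (10) to $q_i=\ln T_{i+1}$, we get $X\le2S_\xi+4\mathcal V\ln(n+1)$. Together with (9), this implies $\mathcal V\le C\ln n\cdot S_\xi$. Now let $\zeta$ be any vector, with partial sums $q_i$ and $q_0=0$. By (10),

$$|S_{\xi+\zeta}-S_\xi|\le(2\mathcal V+W)\max_i|q_i|\le C_1\ln n\cdot\max_i|q_i|\cdot S_\xi, \tag{11}$$

where $C_1$ is an absolute constant.

For an arbitrary $u\in U$, put $\sigma_i^+=\min\{i,\max_{0\le j\le i}\sigma_j\}$. These are the partial sums of a vector $\xi^+\ge0$, and they satisfy $\sigma_i^+\le i$ and $|\sigma_i^+-\sigma_i|\le\omega$. Take $c_0\le1/(2C_1)$. Then (11) at $\xi^+$ gives $S_\xi\ge\frac12S_{\xi^+}\ge\frac12\sum_ip_i^2$. The bound on $S_1$ follows from (11) at $\xi^+$ and from (8).

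Finally, comparison with $\xi^+$ shows that the dyadic intervals of each fixed length contribute at most $Cn^3$ to $\|u\|^2$. This proves the bound on $\|u\|$. ●

We need a barrier for $U$ that vanishes where all $\rho\le0$. Let $\psi=0$ on $(-\infty,0]$, and define $\psi$ on $[0,1)$ by $\psi(0)=\psi'(0)=0$ and

$$\psi''(r)=\frac{(e^{\varkappa r}-1)^2}{n^2(1-r)^2},\qquad\varkappa=2\ln(1+n^{3/2}).$$

The function $\psi$ is convex, nondecreasing and of class $C^3$, and it tends to infinity as $r\to1$. Put $B(u)=\sum_{\rho\in\mathcal R}\psi(\rho(u))$ and

$$F(u,y)=\max_p\{\langle p,y\rangle-\Theta(u,p)\}+B(u)=\tfrac12S(u)^{-1}[y+b(\xi)]-\tfrac12\sigma_n+B(u).$$

This function is convex on $U\times Y$. To obtain a function on the whole space, we take its Moreau envelope in the first argument:

$$\Phi_0(x,y)=\min_{u\in U}\Big\{F(u,y)+\tfrac12\|x-u\|^2\Big\}. \tag{12}$$

**Proposition 4.** *The function $\Phi_0$ is convex. Its gradient is 4-Lipschitz, and its Hessian is $Cn^{-1/2}\ln^{5/2}n$-Lipschitz. If $u$ minimizes $F(\cdot,y)$, then $u$ minimizes $\Phi_0(\cdot,y)$ and $\Phi_0(u,y)=F(u,y)$. In that case the first two derivatives of $\Phi_0$ at $(u,y)$ are determined by those of $F$.*

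**Proof.** We first prove a bound of self-concordance type [18]: along any direction $(h,h_y)$,

$$|F'''|\le Cn^{-1/2}\ln^{5/2}n\,\big(F''+\|h\|^2\big)^{3/2}. \tag{13}$$

Consider $F_0=F-B$. Put $p=S^{-1}(y+b)$ and $e=h_y+b(h_\xi)-S_1p$. Up to terms affine in $\tau$, the restriction of $F_0$ to the line equals

$$\tfrac12\tau^2S_2[p]+\tfrac12S(u+\tau h)^{-1}[\tau e+\tau^2S_2p].$$

Therefore

$$F_0''=S_2[p]+S^{-1}[e],\qquad F_0'''=6\langle S^{-1}e,S_2p\rangle-3S_1[S^{-1}e].$$

Proposition 3 and the Cauchy–Schwarz inequality give $|F_0'''|\le6\theta F_0''$.

For the barrier, differentiation gives, for $0\le r<1$,

$$\psi'''=\frac{2\psi''}{1-r}+\frac{2\varkappa e^{\varkappa r}(e^{\varkappa r}-1)}{n^2(1-r)^2}.$$

For $r\le1/2$ this is at most $5\varkappa(\psi''+n^{-2})$. For $r\ge1/2$ we have $\sqrt{\psi''}\ge\sqrt n/(1-r)$, and the second term is at most $4\varkappa\psi''$. Thus, for all $r<1$,

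$$0\le\psi'''\le5\varkappa(\psi''+n^{-2})+2n^{-1/2}(\psi'')^{3/2}.$$

Integrating, and using that $\psi''$ is nondecreasing, we also get

$$\psi''\le5\varkappa(\psi'+n^{-2})+2n^{-1/2}(\psi'')^{1/2}\psi'.$$

Now $B''=\sum_\rho(\psi''\rho'^2+\psi'\rho'')$ and $B'''=\sum_\rho(\psi'''\rho'^3+3\psi''\rho'\rho'')$, where the derivatives of $\psi$ are taken in its own argument. Apply the last two inequalities to the two terms of $B'''$ respectively. Since there are at most $2n^2$ summands,

$$|B'''|\le C\varkappa\theta(B''+\theta^2)+Cn^{-1/2}(B'')^{3/2}.$$

As $\varkappa\le C\ln n$ and $\theta\le C\|h\|$, inequality (13) follows.

The minimizer $u(x,y)$ in (12) exists because $B$ is a barrier for the bounded set $U$. It is unique, and it is $C^2$ by the implicit function theorem. Take a unit direction $(h_x,h_y)$, and let $h$ be the derivative of $u(x,y)$ along it. Differentiating (12) and using the optimality condition, we get $\nabla_x\Phi_0=x-u(x,y)$ and

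$$\Phi_0''=\min_{h'}\big\{D^2F[(h',h_y)]+\|h_x-h'\|^2\big\},\qquad\Phi_0'''=D^3F[(h,h_y)],$$

where the minimum is attained at $h'=h$.

The choice $h'=0$ gives $\Phi_0''\le S^{-1}[h_y]+\|h_x\|^2\le4$. Consequently $D^2F[(h,h_y)]+\|h\|^2\le10$, and (13) bounds $\Phi_0'''$. The last assertions follow from the same formulas, because $u(u,y)=u$ whenever $u$ minimizes $F(\cdot,y)$. ●

**The resisting oracle.** We may assume that the queries $y^1,\dots,y^N$ are distinct, since a repeated query is answered from memory.

On receiving $y^t$, choose a unit vector $v_t\in Y_t$ orthogonal to $y^1,\dots,y^t$. Then minimize over $\xi_1,\dots,\xi_t$ the function

$$\max_{p\in\operatorname{span}(v_1,\dots,v_t)}\Big\{\langle p,y^t\rangle-\frac12\sum_{i\le t}\big(\xi_i\Delta_i^2+T_ip_i^2\big)\Big\}+B_t. \tag{14}$$

Here $B_t$ consists of the terms of $B$ that involve only $\sigma_0,\dots,\sigma_t$. This problem uses only $\alpha_1,\dots,\alpha_{t-1}$, which have already been chosen. Any point of the domain of $B_t$, extended by zeros, lies in $U$. So by Proposition 3 the quadratic form in (14) is positive definite, and the barrier ensures that a minimizer $\xi$ exists.

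Let $\bar p$ be the corresponding maximizer. Since $v_t\perp y^t$, stationarity in $p_t$ gives $\xi_t\Delta_t=T_t\bar p_t$. There are two cases.

*Case $\Delta_t\ne0$.* Stationarity in $\xi_t$ gives $\partial B_t/\partial\xi_t=\Delta_t^2/2>0$. The only term of $B_t$ that can increase with $\xi_t$ is $\psi((\sigma_t-t)/\omega)$. Therefore $\sigma_t>t$, that is, $\xi_t>T_t>1/2$. Put $\alpha_t=1+T_t/\xi_t\in(1,2)$.

*Case $\Delta_t=0$.* Then $\bar p_t=0$. Replace $\xi_t$ by $1/2$. This changes neither $\bar p$ nor the value of the maximum, and it makes every term of $B_t$ involving $\sigma_t$ vanish. So we still have a minimizer. Put $\alpha_t=1$.

In both cases

$$\xi_t\ge\tfrac12,\qquad\sum_{j\le t}\alpha_j\bar p_j=1. \tag{15}$$

Extend $\xi$ by zeros to a vector $\xi^t\in\mathbb R^n$. Put $u^t=(\xi^t,e_t)$, where $e_t$ is the $t$-th coordinate vector of $\mathbb R^N$. For $i>t$ put $T_i^t=T_i(\xi^t)\in[\frac12,\Lambda]$, and let $\Pi_{i,t}$ be the orthogonal projector onto $Y_i\cap\{y^1,\dots,y^t\}^\perp$.

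After the last round, for $i>N$ choose $v_i\in Y_i$ orthogonal to all queries, and put $\alpha_i=1$. Define

$$K_s=\sum_{i>s}(\Lambda-T_i^s)\big(\Pi_{i,s}-v_iv_i^T\big).$$

For $i>s$ the vector $v_i$ lies in the range of $\Pi_{i,s}$, so $0\preceq K_s\preceq(\Lambda-\frac12)P$, as required.

**Proposition 5.** *For each $t\le N$, the point $u^t$ minimizes $F(\cdot,y^t)$, and $F(u^t,y^t)\ge-t/2$. The value and the first two derivatives of $F$ at $(u^t,y^t)$ depend only on the queries and choices made in the first $t$ rounds.*

**Proof.** Call a quantity *known* if it depends only on the first $t$ rounds. The restriction of $S(u^t)$ to $Y_1\oplus\dots\oplus Y_t$ is known, and so is $b(\xi^t)$. On $Y_i$ with $i>t$, the terms containing $v_i$ cancel:

$$T_i^tv_iv_i^T+\Lambda(I-v_iv_i^T)-(\Lambda-T_i^t)(\Pi_{i,t}-v_iv_i^T)=\Lambda I-(\Lambda-T_i^t)\Pi_{i,t}.$$

Thus the whole operator $S(u^t)$ is known.

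We have $K_ty^t=0$, and $v_i\perp y^t$ for $i>t$. So the maximizer in the definition of $F(u^t,y^t)$ is the known vector

$$p=\bar p+\Lambda^{-1}\Big(y^t-\sum_{i\le t}\langle v_i,y^t\rangle v_i\Big).$$

By (15) and the definition of $K_s$, it satisfies

$$p_i=0,\quad\Delta_i(p)=0\quad(i>t),\qquad K_sp=0\quad(s\ge t). \tag{16}$$

The value and first two derivatives of $F-B$ are determined by $y^t$, $p$, $S(u^t)$ and the values of $\Theta,\Theta_u,\Theta_{up},\Theta_{uu}$ at $(u^t,p)$. The value of $\Theta$ is known. For the derivatives in $\xi$ we have

$$\Theta_{\xi_i}=\tfrac12\Delta_i^2-\tfrac12\sum_{j>i}p_j^2,\qquad\nabla_p\Theta_{\xi_i}=\Delta_i\nabla\Delta_i-\sum_{j>i}p_jv_j .$$

By (16), these vanish for $i>t$ and are known for $i\le t$.

Next, $\Theta_{\eta_s}=-\eta_sK_s[p]$ and $\nabla_p\Theta_{\eta_s}=-2\eta_sK_sp$. These vanish for every $s$, because $\eta=e_t$. The only possibly nonzero entries of $\Theta_{uu}$ are

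$$\Theta_{\eta_s\eta_s}=-K_s[p]=-\sum_{i>s}(\Lambda-T_i^s)\big(\|\Pi_{i,s}p\|^2-p_i^2\big).$$

They vanish for $s\ge t$ and are known for $s<t$. Since $B$ contains no hidden data, the last assertion is proved.

We now check optimality. Every $\rho\in\mathcal R$ that does not occur in $B_t$ is nonpositive at $u^t$. Indeed, for $i<t<j$ we have $\sigma_i-\sigma_j=\sigma_i-\sigma_{t-1}-\xi_t<\omega-\frac12$. For $t\le i<j$ this difference is zero. For $j>t$ we have $\sigma_j-j<\omega-1$, and finally $\|\eta\|_2=1$. These terms therefore contribute nothing to $\nabla B$.

It follows that $\partial F/\partial\xi_i=0$ for $i\le t$, by optimality in (14). The derivatives in the remaining variables vanish by the formulas above. So $u^t$ minimizes the convex function $F(\cdot,y^t)$.

Finally, substituting $p=v_t$ into the definition of $F$ gives $F(u^t,y^t)\ge-\frac12(\sigma_{t-1}+T_t)=-t/2$. ●

The inner minimizers of $\Phi_0$ are not unique. A last perturbation, invisible to the method, leaves the oracle no choice.

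**Theorem 2.** *Fix $L,M,D>0$ and $N\ge1$. There are balls $\bar Q\subset\mathbb R^{3N}$ and $Q\subset\mathbb R^{2N(N+1)}$ with $\operatorname{diam}Z=D$ and the following property. For every deterministic method using the exact ($\delta=0$) elimination oracle, there is a convex function $\Phi$, with $L$-Lipschitz gradient and $M$-Lipschitz Hessian, for which the first $N$ queries satisfy*

$$f(y^t)-f^*\ge c\min\Big\{\frac{LD^2}{N^2\ln(2N)},\ \frac{MD^3}{N^3\ln^4(2N)}\Big\}.$$

*For every $y$ the inner minimizer is unique and lies in the interior of $\bar Q$. The unconstrained minimum of $\Phi$ is attained in $Z$.*

**Proof.** Put $\nu=1/(32n^2)$. Answer the query $y^t$ with the point $(u^t,y^t)$ and with the value and first two derivatives of $\Phi_0+\frac\nu2\|y\|^2$ there. By Propositions 4 and 5, these answers can be given in round $t$.

After the last round, take a smooth compactly supported map $\mathcal X$ with $\mathcal X(y^t)=u^t$ for all $t$, and set

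$$\Phi(x,y)=\Phi_0(x,y)+\frac\nu2\|y\|^2+\gamma\,\chi\big(x-\mathcal X(y)\big),\qquad\chi(d)=(1+\|d\|^4)^{1/4}-1 .$$

The function $\chi$ is nonnegative and strictly convex, with $\|\nabla\chi\|\le1$ and bounded second and third derivatives. It vanishes at the origin together with its first two derivatives.

The second derivative of the last term of $\Phi$ along $(h_x,h_y)$ is at least $-\gamma C_{\mathcal X}\|h_y\|^2$, for some finite $C_{\mathcal X}$. So for small $\gamma\in(0,1)$ the function $\Phi$ is convex, and it is strictly convex in $x$. Its gradient and Hessian are Lipschitz with constants $L_0=5$ and $M_0=Cn^{-1/2}\ln^{5/2}n$.

The point $u^t$ is the unique minimizer of $\Phi(\cdot,y^t)$, and all the answers given are correct for $\Phi$. Moreover, $\Phi(u^t,y^t)\ge-N/2$.

Now take $\xi=(1,\dots,1)$, $\eta=0$ and $y=-b(\xi)$. Then $F(u,y)=-N$ and $\|y\|\le2n^{3/2}$, so $\frac\nu2\|y\|^2\le N/8$. For small $\gamma$ we conclude that $\min\Phi\le-3N/4$. Every query therefore has error at least $N/4$.

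It remains to bound the minimizers. The function $\Phi$ is coercive in $x$. At an inner minimizer $x-u(x,y)=-\gamma\nabla\chi$, so $x$ lies within distance 1 of $U$. Also, $\Phi\ge\frac\nu2\|y\|^2-n$, so every global minimizer satisfies $\|y\|\le8n^{3/2}$. By Proposition 3, we can take $\bar Q$ and $Q$ to be balls about the origin, independent of the method, with $\operatorname{diam}Z=D_0=Cn^{3/2}\ln^{1/2}n$.

Thus $L_0D_0^2\le Cn^3\ln n$ and $M_0D_0^3\le Cn^4\ln^4n$. Play the game in rescaled units, with the function $a\,\Phi(D_0z/D)$, where

$$a=\min\Big\{\frac{LD^2}{L_0D_0^2},\ \frac{MD^3}{M_0D_0^3}\Big\}.$$

The error becomes at least $aN/4$, which is the stated bound. ●

We can now state the answer to the question of Section 1.

*If derivatives are evaluated only at solutions of the inner problem, then reaching accuracy $\varepsilon$ requires, in the worst case and up to logarithmic factors,*

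$$\min\Big\{\Big(\frac{LD^2}{\varepsilon}\Big)^{1/2},\ \Big(\frac{MD^3}{\varepsilon}\Big)^{1/3}\Big\}$$

*inner solves, and this number suffices. Without elimination, the exponent $1/3$ is replaced by $2/7$.*

## 4. Concluding remarks

Theorem 1 applies to the transport model (2) whenever this function has a Lipschitz Hessian. For example, if the $c_{ij}$ are affine and $g$ has an $M_g$-Lipschitz Hessian, one can take

$$M=2\big(2+\max_{i,j}\|\nabla c_{ij}\|^2\big)^{3/2}+M_g .$$

This follows because the third derivative of the log-sum-exp function in a direction $h$ is at most $2\|h\|_\infty^3$ in absolute value.

Let $\bar Q$ be a cube with side $r$ that contains a solution of the balancing problem for every $y\in Q$. The gradient $\Phi_x$ is the residual in the balance equations. So any point of the cube whose residual is at most $\delta/r$ in the 1-norm is an admissible answer. Taking $\delta=\varepsilon/(2N)$, we need $O\big((MD^3/\varepsilon)^{1/3}\big)$ runs of the balancing method, compared with $O(\varepsilon^{-1/2})$ for a fast gradient method in the smooth case. The price is a quadratic subproblem at each outer step.

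Theorem 2 concerns the class of all convex $\Phi$ with a Lipschitz Hessian, in dimension growing with $N$. It does not exclude faster methods that exploit the particular form of (2). We have not determined whether its logarithmic factors are necessary. Randomized methods and oracles of order three or more also remain open: our adversary uses the past queries, and the third derivatives of our function are not hidden.

For gradient methods the advice of [1] costs nothing. A second-order method that follows it can still attain the rate $N^{-3}$ of the accelerated cubic Newton method [10]. To attain the rate $N^{-7/2}$ of Monteiro and Svaiter [4] on this class, a deterministic method must sometimes use derivatives at points where the inner problem is not solved.

[^1]: Global second-order lower models of a different form appear in [14].

[^2]: This is the dyadic decomposition from the proof of the Rademacher–Menshov inequality. The norm contains no hidden data, so a fixed linear change of variables turns it into the standard one.
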